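# Convolutional State Inference in Deep-Predictive-Coding Networks Has a Critical Sparsity Level, Which Can Be Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract**—Deep-predictive-coding networks infer their states by solving a convolutional LASSO problem. Sledge and Príncipe accelerate this inference with a polynomial inertial sequence and state a rate of order $m^{-r}$ after $m$ iterations, for a chosen $r>1$. Here, we determine which rates hold uniformly over images of all sizes. We fix the causes, omit the temporal term, bound the pixel values by one, and allow any state thresholds that are at least $\lambda$. We prove that every dictionary has a critical level $\lambda_c$. Above it, proximal gradients without inertia converge linearly from bounded starting points. Below it, with the usual step size and any inertial coefficients in $[0,1]$, the worst-case state error does not tend to zero. The worst-case cost gap, relative to the squared initial distance, is then at least of order $m^{-2}$, which Nesterov's sequence attains. We also show that, modulo the integers, the critical levels of integer, multi-channel dictionaries are exactly the upper semicomputable reals. In particular, there is one dictionary of $2\times2$ filters for which no algorithm can tell from $\lambda$ whether the best uniform rate is linear or $m^{-2}$. For this dictionary, the lower bound holds per pixel, with equal thresholds, for every shift-invariant procedure whose receptive field has radius $O(m)$.

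**Index Terms**—Predictive coding, convolutional sparse coding, proximal gradients, lower bounds, computability

## 1. Introduction

Deep-predictive-coding networks (DPCNs) describe a stimulus by a hierarchy of sparse states and causes [1]. At each stage, the states minimize a LASSO cost whose thresholds are set by the causes. The speed of this minimization governs the expense of the whole network (see Section 2).

Sledge and Príncipe [2] use convolutional dictionaries and replace Nesterov's inertial sequence by a polynomial one of degree $r$. Their Proposition 4 gives a state error of order $\zeta/m^r$, with an unspecified constant $\zeta$. For the same sequence, Liu, Wang, and Liu [3] prove a cost gap of $o(m^{-2r})$ and a state error of $O(m^{1-r})$ under a local error bound. Linear rates are also known under injectivity or non-degeneracy conditions [4–6].

All of these results concern one fixed problem. A convolutional network, however, applies the same filters to many images of many sizes. An iteration budget for it needs constants that depend only on the filters and the sparsity level. Size-independent guarantees are available when coherence and local sparsity are small [7]. Decay of sensitivity is available when uniform regularity is assumed [8]. The classical $m^{-2}$ lower bounds [9, 10] use specially chosen quadratic problems. None of these says which rates a given filter bank permits.

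Here, we answer this question for every two-dimensional dictionary, at every level but one (see Section 3). Above a critical level $\lambda_c$, plain proximal gradients converge linearly, which is faster than any polynomial. Below it, no inertial sequence with coefficients in $[0,1]$ improves the order of Nesterov's worst-case cost bound. No such sequence makes the states converge uniformly at any rate. A polynomial sequence thus does not give the best uniform rate on the fast side, and it cannot give a uniform $m^{-r}$ state error on the slow side. This leaves the fixed-problem results of [3–6] intact, but it shows that their constants cannot be uniform below $\lambda_c$.

We then ask whether the two sides can be told apart (see Section 4). For rational filters, $\lambda_c$ can be approximated from above by an algorithm. We show that, up to adding an integer, this is its only constraint. The rate of inference is therefore undecidable, even for one fixed dictionary.

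This last result has precedents in other fields. The spectral gap of a quantum lattice system is undecidable [11], and such a system can have a single phase transition at an uncomputable point [12]. Hochman and Meyerovitch [13] characterize the entropies of tiling systems by semicomputability. We borrow the form of these statements, and we use the tiling theorem of [14, 15]. Known computational barriers for the LASSO [16] concern inexactly given inputs, whereas our filters are exact integers. To our knowledge, the critical level, its characterization, and the supporting bound on the states are new.

## 2. State Inference

We study the state cost of [2, Definition 2] with the causes held fixed. We omit its state-transition term, which merges into the thresholds when the previous state is zero. We write $D\gamma$ for the reconstruction and $|i|$ for the maximum norm on $\mathbb Z^2$.

**Definition 1: Convolutional State Cost.** A dictionary consists of $q$ non-zero filters $f_1,\dots,f_q:\mathbb Z^2\to\mathbb R^p$ that vanish for $|i|>w$, where $w\ge1$. The atom $j=(i,k)$ at site $i$ is $d_j=f_k(\cdot-i)$, and $D\gamma=\sum_j\gamma_jd_j$. An *instance at level* $\lambda>0$ consists of an $n\times n$ square of sites, a finitely supported stimulus $y$ with $\|y\|_\infty\le1$, and thresholds $\lambda_j\in[\lambda,\infty]$ that are infinite outside the square. Its cost is
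$$\mathcal L(\gamma)=\tfrac12\|y-D\gamma\|_2^2+\sum_j\lambda_j|\gamma_j|.$$
States with infinite thresholds are held at zero.

The causes in [2] produce thresholds that vary from state to state and are bounded below. We allow every threshold pattern with the given lower bound.

All minimizers $\gamma^*$ share one residual $u=y-D\gamma^*$ and one correlation vector $c=D^\top u$. They are characterized by
$$|c_j|\le\lambda_j\ \text{ for all }j,\qquad c_j=\lambda_j\,\mathrm{sign}(\gamma_j^*)\ \text{ whenever }\gamma_j^*\ne0.\tag{2.1}$$
We write $\mathcal L^*$ for the minimum cost. The operator norms $\|D\|_2$ and $\|D\|_\infty$ are taken on the whole lattice, so they do not depend on $n$.

**Definition 2: Inertial Inference.** Fix a step size $0<\tau\le\|D\|_2^{-2}$. Let $T\pi$ be the result of soft thresholding each coordinate of $\pi+\tau D^\top(y-D\pi)$ at $\tau\lambda_j$. A *run* from $\gamma^0=\gamma^{-1}$ is a sequence
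$$\gamma^{k+1}=T\big(\gamma^k+\beta_k(\gamma^k-\gamma^{k-1})\big),\qquad \beta_k\in[0,1].$$
It is *plain* if every $\beta_k$ is zero.

The coefficients may be chosen with full knowledge of the instance. Runs thus include the polynomial sequence of [2] and every restart rule. With Nesterov's sequence [17, Theorem 4.4],
$$\mathcal L(\gamma^m)-\mathcal L^*\le\frac{2\|\gamma^0-\gamma^*\|_2^2}{\tau(m+1)^2}.\tag{2.2}$$

## 3. Uniform Convergence Rates

We first define the critical level and bound the states (see Section 3.1). We then give the rates on either side of it (see Section 3.2). The proofs are in Appendix A.

### 3.1 The Critical Level

For a finite set $S$ of atoms, let $\sigma(S)$ be the least value of $\|Dv\|_2$ over unit vectors $v$ supported on $S$. We set $\sigma(\emptyset)=\infty$.

**Definition 3: Critical Level.** The *flag set* of an instance at level $\lambda$ is $A=\{j:|c_j|\ge\lambda\}$. It is finite and contains the support of every minimizer. Let $\mu(\lambda)$ be the infimum of $\sigma(A)$ over all instances at level $\lambda$. The critical level is
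$$\lambda_c=\inf\{\lambda>0:\mu(\lambda)>0\}.$$

Lowering $\lambda$ admits more instances and enlarges their flag sets, so $\mu$ is non-decreasing. For $\lambda>\max_k\|f_k\|_1$, all flag sets are empty. Hence $\lambda_c$ is finite.

Every over-complete dictionary, meaning one with $q>p$, has $\lambda_c>0$. Indeed, counting dimensions on a large square gives a finitely supported $v\ne0$ with $Dv=0$. Choose a stimulus that has non-zero correlation with each atom of $v$, and make all thresholds infinite. Those atoms are then flagged at all small levels.

Our upper bounds rest on the following fact, which needs no coherence or completeness assumption.

**Proposition 1.** For every dictionary and every $\lambda>0$, there is a constant $B$ such that all minimizers of all instances at level $\lambda$ satisfy $\|\gamma^*\|_\infty\le B$. A rational $B$ can be computed from rational filters and a rational $\lambda$.

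It follows that $\|\gamma^*\|_2^2\le qB^2n^2$. By (2.2), Nesterov's sequence, started at zero, has a cost gap per pixel of $O(m^{-2})$ at every level, uniformly in $n$.

### 3.2 Rates Above and Below the Critical Level

**Proposition 2.** Let $\lambda>\lambda_c$ and $B_0\ge0$. There are $C<\infty$ and $\varrho<1$ with the following property. Every instance at level $\lambda$ has a unique minimizer, and every plain run with $\|\gamma^0\|_\infty\le B_0$ satisfies
$$\|\gamma^m-\gamma^*\|_2\le\varrho^m\|\gamma^0-\gamma^*\|_2,\qquad\|\gamma^m-\gamma^*\|_\infty\le C\varrho^m,$$
$$\mathcal L(\gamma^{m+1})-\mathcal L^*\le\frac{\varrho^{2m}}{2\tau}\|\gamma^0-\gamma^*\|_2^2.$$

**Proposition 3.** Let $0<\lambda<\lambda_1<\lambda_c$, and put $h=(1-\lambda/\lambda_1)/(2\|D\|_\infty)$. Let $m\ge1$.

(i) There is an instance at level $\lambda$ with a unique minimizer, and a start with $\|\gamma^0-\gamma^*\|_2=h$, such that every run satisfies
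$$\mathcal L(\gamma^k)-\mathcal L^*\ge\frac{\|\gamma^0-\gamma^*\|_2^2}{384\,\tau m^2}\qquad\text{for all }k\le m.$$

(ii) There is an instance at level $\lambda$ with a unique minimizer such that every run from zero satisfies $\|\gamma^k-\gamma^*\|_\infty\ge h/2$ for all $k\le m$.

Part (i) matches (2.2) up to an absolute constant, whatever the dictionary. Part (ii) shows that the constant $\zeta$ in [2] is unbounded over instances, for every degree $r$. The table collects the best uniform rates. Its first row concerns starts with $\|\gamma^0\|_\infty\le B_0$, for a sufficiently large $B_0$.

| Worst case over instances | $\lambda<\lambda_c$ | $\lambda>\lambda_c$ |
|---|---|---|
| Cost gap over squared initial distance | $\Theta(m^{-2})$ | $O(\varrho^{m})$ |
| Largest state error, from zero | bounded away from zero | $O(\varrho^m)$ |
| Cost gap per pixel, from zero | $O(m^{-2})$, sharp for the dictionaries of Section 4 | $O(\varrho^{m})$ |

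## 4. Dictionaries With Prescribed Critical Levels

The instances in Proposition 3 use unequal thresholds, and the result concerns inertial runs only. We now construct dictionaries whose slow phase has neither restriction. We also control where that phase ends. The proofs are in Appendix B.

### 4.1 Construction Preliminaries

**Definition 4: Local Rule.** A *rule of radius* $R$ computes the states at each site from the stimulus and thresholds within distance $R$ of that site. It uses the same function at every site. This function is otherwise arbitrary.

The $m$th iterate of a run from zero is a rule of radius $2wm$, once its coefficients are fixed. Unrolled convolutional networks in the style of [18] are local rules too.

**Tiles.** A Wang tile is a quadruple of colors, one for each side of a unit square. A tiling places a tile at each site so that adjacent sides match. We use the following result of Durand, Romashchenko, and Shen [14, Theorem 1], also proved by Aubrun and Sablik [15, Theorem 3.1]. It is stated there for general local constraints. Taking overlapping blocks as tiles gives this form.

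**Lemma 1.** Let $X\subseteq\{0,1\}^{\mathbb Z}$ be the set of sequences that avoid a computably enumerable list of words. There is a finite set $\mathcal T$ of Wang tiles, with labels $\omega:\mathcal T\to\{0,1\}$, that has the following property. The label arrays of the tilings of the plane are exactly the arrays whose rows all equal one member of $X$.

A real number is *upper semicomputable* if it is the limit of a computable, non-increasing sequence of rationals. Fix such a number $\alpha\in(0,1)$. Let $X$ consist of the sequences in which every block of length $\ell$ has at most $\alpha\ell+1$ ones. A block violates this bound exactly when it violates the bound for some rational approximant of $\alpha$. Lemma 1 therefore applies. The set $X$ contains the sequence
$$z_k=\lfloor(k+1)\alpha\rfloor-\lfloor k\alpha\rfloor.$$

**Filter Architecture.** Let $\mathcal C$ be the set of colors. Encode a color $x$ by the vector $\chi(x)\in\{\pm1\}^{|\mathcal C|+1}$ that is $-1$ in position $x$ and $+1$ elsewhere. The extra position is always $+1$. Put
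$$W=48(|\mathcal C|+1)+8,\qquad K=P+W-3,$$
where $P$ is a positive integer with $P^2\ge264W|\mathcal T|$.

For each tile $t$, define a template $g_t$ on the pixels $0,e_1,e_2$ as follows.

- On three *private* channels used only by $t$, its value at $0$ is $\rho_t=(P,5,0)$ if $\omega(t)=0$, and $\rho_t=(P,3,4)$ if $\omega(t)=1$.
- On a shared group of horizontal *color* channels, it is $12\chi(\text{west color})$ at $0$ and $12\chi(\text{east color})$ at $e_1$.
- On a shared group of vertical color channels, it is $12\chi(\text{south color})$ at $0$ and $12\chi(\text{north color})$ at $e_2$.
- On one shared *balance* channel, it is $-2$ at $0$ and $2$ at $e_1$.

Let $\psi$ be supported on two further *gradient* channels. On channel $l\in\{1,2\}$, it is $1$ at $0$ and $-1$ at $e_l$. The dictionary consists of the filters $g_t+\psi$ and $g_t-\psi$, for $t\in\mathcal T$.

These are integer, $2\times2$ filters of equal Euclidean norm. The non-private entries of each filter have $\ell_1$ norm $W$. Its private and color entries together have $\ell_1$ norm $K+2\omega(t)$.

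### 4.2 Results and Discussions

**Proposition 4.** The dictionary above has $\lambda_c=K+2\alpha$. Let $0<\lambda<\lambda_c$, and put $h_0=(1-\lambda/\lambda_c)/\|D\|_\infty$. For all integers $R\ge1$ and $n\ge18R$, there is an $n\times n$ instance, with every threshold in the square equal to $\lambda$, on which the output $\gamma$ of every rule of radius $R$ satisfies
$$\frac{\mathcal L(\gamma)-\mathcal L^*}{n^2}\ge\frac{h_0^2}{162R^2}.$$

One stimulus defeats all rules of a given radius. The bound thus survives even if step sizes, restarts, or network weights are tuned after seeing that stimulus.

The mechanism is as follows. At high thresholds, an atom is flagged only if the residual has the signs of its template. Flagged atoms therefore form partial tilings. The two filters of a tile differ by a discrete gradient, so a large tiled region supports slowly varying modes that are costly to resolve. The balance channel lets neighboring atoms trade correlation. Whether a large region can be flagged then depends only on its average label, which is at most $\alpha$ in the limit.

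**Proposition 5.** The critical level of every dictionary with rational entries is upper semicomputable. Conversely, every upper semicomputable real differs by an integer from the critical level of a dictionary with integer entries. Moreover, there is one integer dictionary for which each rational $\lambda>0$ satisfies either the conclusion of Proposition 2 or the lower bound of Proposition 4, and no algorithm decides which from $\lambda$.

## 5. Conclusions

Here, we have determined how far inertial acceleration can improve convolutional state inference, uniformly over instances. Above the critical level, inertia is not needed for a linear rate. Below it, Nesterov's cost bound is optimal up to a constant, and the states have no uniform rate. No general procedure locates the boundary.

These are worst-case results for one stage with fixed causes. They do not cover the level $\lambda_c$ itself, or non-local solvers such as those based on Fourier transforms. The dictionaries of Section 4 have many channels and are not learned from data. We do not know whether single-channel dictionaries can have uncomputable critical levels. Our proof of Proposition 1 also uses the growth rate of the planar lattice, so it does not extend as written to spatio-temporal filters.

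## Appendix A

We first bound the states. We then prove linear convergence above the critical level. Lastly, we prove the two lower bounds.

Two standard facts are used throughout. Expanding the square and applying (2.1) gives
$$\mathcal L(\gamma)-\mathcal L^*=\tfrac12\|D(\gamma-\gamma^*)\|_2^2+\sum_j\big(\lambda_j|\gamma_j|-c_j\gamma_j\big),\tag{A.1}$$
where every summand is non-negative. By [17, Lemma 2.3],
$$\mathcal L(T\pi)+\tfrac1{2\tau}\|T\pi-\gamma\|_2^2\le\mathcal L(\gamma)+\tfrac1{2\tau}\|\pi-\gamma\|_2^2.\tag{A.2}$$

The first proof uses a weight in the spirit of Agmon [19]. Ours decays slowly wherever the residual is large.

**Proof of Proposition 1:** By translation, it suffices to bound the states at the origin. Put
$$F=\max_k\|f_k\|_1,\qquad\delta=\frac{\min\{1,\lambda/F\}}{4w}.$$
For integers $r\ge0$, let $M(r)$ be one plus the largest absolute entry of $u$ on the pixels with $\big||i|-r\big|\le w$. Define
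$$\theta(0)=1,\qquad\theta(r+1)=\Big(1-\frac{\delta}{M(r)}\Big)\theta(r),\qquad S_k=\sum_{r\ge0}(r+1)^k\theta(r).$$
The sums are finite because $M$ is bounded. Give a pixel or site $i$ the weight $\theta(|i|)$. Weights at radii within $w$ of each other differ by a factor of at most two.

Consider an atom at radius $r$ and an entry of its support at radius $r'$. For each radius $t$ between them, $M(t)$ exceeds the value of $|u|$ at that entry. Summing the increments of $\theta$ gives $|u|\,|\theta(r')-\theta(r)|\le2w\delta\,\theta(r)$. Hence
$$|\theta_jc_j-\langle d_j,\theta u\rangle|\le2w\delta F\theta_j\le\tfrac\lambda2\theta_j.$$
Multiply by $|\gamma_j^*|$ and sum. Since $\gamma_j^*c_j\ge\lambda|\gamma_j^*|$, we obtain
$$\tfrac\lambda2\sum_j\theta_j|\gamma_j^*|\le\langle y-u,\theta u\rangle\le\tfrac12\sum\theta y^2-\tfrac12\sum\theta u^2.$$
There are at most $8(r+1)$ pixels at radius $r$. Therefore
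$$\lambda\sum_j\theta_j|\gamma_j^*|+\sum\theta u^2\le8pS_1.\tag{A.3}$$

It remains to bound $S_1$. Each entry of $u$ affects at most $2w+1$ values of $M$, so
$$\sum_r\theta(r)M(r)^2\le2S_0+4(2w+1)\sum\theta u^2\le C_1S_1,$$
where $C_1=2+32p(2w+1)$. Summation by parts gives
$$\delta\sum_r\frac{(r+1)^3\theta(r)}{M(r)}=\sum_r\big((r+1)^3-r^3\big)\theta(r)\le3S_2.$$
Write $(r+1)^2=\big((r+1)^3/M\big)^{2/3}(M^2)^{1/3}$. Hölder's inequality yields $S_2^3\le(3S_2/\delta)^2C_1S_1$. That is, $S_2\le ES_1$ with $E=9C_1/\delta^2$.

Splitting $S_1$ at $r+1=2E$ gives
$$S_1\le4E^2+\frac{S_2}{2E}\le4E^2+\frac{S_1}{2}.$$
Thus $S_1\le8E^2$. By (A.3), we may take $B=64pE^2/\lambda$. ■

We next use the exponential conjugation of Combes and Thomas [20]. For $0<\epsilon\le1$ and $o\in\mathbb Z^2$, let $\theta_o$ be multiplication by $e^{-\epsilon|i-o|}$. Conjugating $D$ by $\theta_o^{\pm1}$ changes each matrix entry by a factor $1+O(\epsilon)$. The absolute row and column sums of $D$ are bounded. Hence, in both the $\ell_2$ and $\ell_\infty$ operator norms,
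$$\|\theta_o^{\pm1}D\theta_o^{\mp1}-D\|\le C\epsilon.\tag{A.4}$$
Also, $\sum_ie^{-2\epsilon|i|}\le C\epsilon^{-2}$. Here and below, $C$ denotes a large constant that may change between occurrences. It never depends on $\epsilon$, $o$, or the instance.

The following lemma is a case of the known independence of stability from the choice of norm [21]. We include its short proof.

**Lemma A.1.** Let $0<\nu\le1$. Suppose that $\|Dv\|_\infty\ge\nu\|v\|_\infty$ for all $v$ supported on a finite set $S$. Then $\sigma(S)\ge\nu^2/C$, where $C$ depends only on the dictionary.

**Proof:** Take $\epsilon$ to be a small constant multiple of $\nu$. Applying the hypothesis to $\theta_ov$ and using (A.4) gives
$$\|\theta_oDv\|_2\ge\|\theta_oDv\|_\infty\ge\tfrac\nu2\|\theta_ov\|_\infty\ge\tfrac\nu2\max_k|v_{(o,k)}|.$$
Squaring and summing over $o$ gives $C\epsilon^{-2}\|Dv\|_2^2\ge\nu^2\|v\|_2^2/(4q)$. ■

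In the next proof, localization to a window of width $1/\epsilon$ loses $O(\epsilon^2)$ per step. Thresholding gains a multiple of $\epsilon$, which is enough.

**Proof of Proposition 2:** Fix $\lambda'\in(\lambda_c,\lambda)$. Regard the instance as one at level $\lambda'$, and let $A$ be its flag set at that level. Then $\sigma(A)\ge\mu(\lambda')>0$.

Let $\gamma^*$ be any minimizer. Put $e=\gamma^m-\gamma^*$, $e^+=\gamma^{m+1}-\gamma^*$, and $z=e-\tau D^\top De$. Soft thresholding is non-expansive. Off $A$, we also have $\gamma_j^*=0$ and $|c_j|<\lambda'$. Hence
$$|e_j^+|\le|z_j|\ \text{ for all }j,\qquad|e_j^+|\le\big(|z_j|-\tau(\lambda-\lambda')\big)_+\ \text{ for }j\notin A.$$

Define $N(e)=\sup_o\|\theta_oe\|_2$, so that $\|e\|_\infty\le N(e)\le C\epsilon^{-1}\|e\|_\infty$. By Proposition 1, the initial error satisfies $N(e)\le C_0/\epsilon$, with $C_0$ independent of $\epsilon$. Suppose that this bound holds at step $m$. Then $\|z\|_\infty\le C/\epsilon$, and so
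$$|e_j^+|^2\le(1-\epsilon/C)\,z_j^2\qquad\text{for }j\notin A.\tag{A.5}$$

Fix $o$. All norms in the next two paragraphs are $\ell_2$ norms. Put
$$D_1=\theta_o^{-1}D\theta_o,\qquad D_2=\theta_oD\theta_o^{-1},\qquad v=\theta_oe,\qquad g=D_2v,\qquad x=\theta_oz=v-\tau D_1^\top g.$$
By (A.4), $\langle D_1v,g\rangle\ge\|g\|^2-C\epsilon\|v\|\|g\|$. For small $\epsilon$, we also have $\tau\|D_1\|^2\le5/4$. Expanding the square gives
$$\|x\|^2\le\|v\|^2-\tfrac{3\tau}4\|g\|^2+C\epsilon\|v\|\|g\|\le(1+C\epsilon^2)\|v\|^2-\tfrac\tau2\|g\|^2.$$
Together with (A.5), this yields
$$\|\theta_oe^+\|^2\le(1+C\epsilon^2)\|v\|^2-\frac\epsilon C\big(\|g\|^2+\|x_{A^c}\|^2\big).\tag{A.6}$$

The bound on $\sigma(A)$ implies $\|v\|\le C(\|Dv\|+\|v_{A^c}\|)$. Moreover, $\|Dv\|\le\|g\|+C\epsilon\|v\|$ and $\|v_{A^c}\|\le\|x_{A^c}\|+C\|g\|$. For small $\epsilon$, it follows that $\|v\|^2\le C(\|g\|^2+\|x_{A^c}\|^2)$. Inserting this into (A.6) gives
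$$\|\theta_oe^+\|^2\le(1+C\epsilon^2-\epsilon/C)\,\|\theta_oe\|^2.$$

Now fix $\epsilon$ so small that this factor is some $\varrho^2<1$. Then $N(e^+)\le\varrho N(e)$, so the assumed bound persists by induction. This proves the $\ell_\infty$ estimate. Summing over $o$ proves the $\ell_2$ estimate. The cost estimate follows from (A.2) with $\pi=\gamma^m$ and $\gamma=\gamma^*$. The run converges to every minimizer, so the minimizer is unique. ■

For the first lower bound, we find a single atom whose addition takes $\sigma$ across a value of order $1/m$. We then give that atom a slightly raised threshold.

**Proof of Proposition 3:** Call an instance at level $\lambda$ *slack* if $\|y\|_\infty\le\lambda/\lambda_1=1-2h\|D\|_\infty$. Multiplying the stimulus and thresholds of an instance at level $\lambda_1$ by $\lambda/\lambda_1$ gives a slack instance with the same flag set. Since $\mu(\lambda_1)=0$, there are slack instances with arbitrarily small $\sigma(A)$. Below, $s$ denotes the vector of signs of $c$ on $A$, extended by zero. We enlarge the square to contain $A$ when necessary.

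*Part (i).* Put $\delta=(12\tau m^2)^{-1/2}$, and take a slack instance with $\sigma(A)\le\delta$. Replace its stimulus by $ty$, for $t\in[0,1]$. The residual is continuous in $t$, and the flag sets $A_t$ lie in one finite set. The set of $t$ with $\sigma(A_t)\le\delta$ is therefore closed. It contains one and omits zero, so it has a least element $t_0>0$.

Along some sequence $t\uparrow t_0$, minimizers have a common support and converge. That support lies in the sets $A_t$, so its value of $\sigma$ exceeds $\delta$. The limit $\bar\gamma$ is thus a minimizer at $t_0$ whose support $S$ has $\sigma(S)>\delta$. From now on, $y$, $c$, $A$, and $s$ refer to the instance at $t_0$.

Add the atoms of $A\setminus S$ to $S$ one at a time. This gives a set $J$ with $S\subseteq J\subset A$, and an atom $j_1\in A\setminus J$, such that
$$\sigma(J)>\delta\ge\sigma(J\cup\{j_1\}).$$
Take a unit vector $v$ on $J\cup\{j_1\}$ with $\|Dv\|_2\le\delta$. Necessarily $v_{j_1}\ne0$. Choose the sign of $v$ so that $s_{j_1}v_{j_1}>0$.

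Form a new instance with stimulus $y+hDs_J$, where $s_J$ is the restriction of $s$ to $J$. Its thresholds are $|c_j|$ on $J$, $|c_{j_1}|+h\delta^2/|v_{j_1}|$ at $j_1$, and infinite elsewhere. It is an instance at level $\lambda$. By (2.1), $\gamma^*=\bar\gamma+hs_J$ is a minimizer, with the same residual as before.

Write any error $e=\gamma-\gamma^*$ as $e=av+e'$, with $e'$ supported on $J$. By (A.1),
$$\mathcal L(\gamma)-\mathcal L^*\ge\tfrac12\|De\|_2^2+h\delta^2|a|.\tag{A.7}$$
Also, $\delta\|e'\|_2\le\|De'\|_2\le\|De\|_2+\delta|a|$. Hence
$$\|e\|_2\le2|a|+\|De\|_2/\delta.$$
These two bounds show that the minimizer is unique. They also show that $\|e\|_2\ge h/2$ forces either $|a|\ge h/8$ or $\|De\|_2\ge h\delta/4$. In both cases, the cost gap is at least $h^2\delta^2/32$.

Start at $\gamma^0=\gamma^*+hv$. No state has a sign opposite to $s$, so (A.7) is an equality there. The initial gap is thus at most $3h^2\delta^2/2$. By (A.2) and $\beta_k\le1$, the quantity
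$$\mathcal L(\gamma^k)+\tfrac1{2\tau}\|\gamma^k-\gamma^{k-1}\|_2^2$$
does not increase. Every step therefore has length at most $\sqrt{3\tau}\,h\delta=h/(2m)$. For $k\le m$, we get $\|\gamma^k-\gamma^*\|_2\ge h/2$. The gap is then at least $h^2\delta^2/32=h^2/(384\tau m^2)$.

*Part (ii).* Let $0<\eta<1$. By Lemma A.1, some slack instance has a vector $v$ on its flag set $A$ with $\|v\|_\infty=v_{j_0}=1$ and $\|Dv\|_\infty\le\eta$. Let $\bar\gamma$ be a minimizer of that instance.

Form two instances with stimuli $y^\pm=y+hD(s\pm v)$. Give them thresholds $|c_j|$ on $A$ and infinite thresholds elsewhere. By (2.1), they have minimizers $\gamma^\pm=\bar\gamma+h(s\pm v)$. These differ by $2h$ at $j_0$, while $\|y^+-y^-\|_\infty\le2h\eta$.

Their sets of minimizers are the bounded polyhedra
$$\{\gamma\text{ supported on }A:\ D\gamma=D\gamma^\pm,\ s_j\gamma_j\ge0\text{ for all }j\}.$$
In the first, choose a vertex that maximizes $\gamma_{j_0}$. In the second, choose one that minimizes it. The atoms in the support of a vertex are linearly independent. Raising all other thresholds by $\eta$ therefore makes that vertex the unique minimizer. We now have two instances whose data differ by $O(\eta)$ and whose unique minimizers differ by at least $2h$ at $j_0$.

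Place the two instances far apart in one image, with infinite thresholds between them. The cost and the iteration split into two parts that share the coefficients $\beta_k$. One step is Lipschitz in the iterates, stimulus, and finite thresholds, in the maximum norm. Up to step $m$, the two parts of any run from zero thus differ by at most $C^m\eta$. Choose $\eta$ so that this is at most $h$. At every step, one part then has an error of at least $h/2$ at $j_0$. ■

## Appendix B

We first show that flagged atoms form tilings. We then treat the two sides of $\lambda_*=K+2\alpha$. Lastly, we prove the computability statements.

Index the atoms of Section 4.1 by $(i,t,\pm)$. For a state vector $\gamma$, put
$$a_{i,t}=\gamma_{i,t,+}+\gamma_{i,t,-},\qquad b_{i,t}=\gamma_{i,t,+}-\gamma_{i,t,-},\qquad b_i=\sum_tb_{i,t}.$$
On gradient channel $l$, the value of $D\gamma$ at pixel $i$ is $b_i-b_{i-e_l}$. On the other channels, $D\gamma$ depends only on $a$. Its value on the private channels of $t$ at pixel $i$ is $a_{i,t}\rho_t$. The correlations are
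$$c_{i,t,\pm}=\xi_{i,t}\pm\phi_i,\qquad\xi_{i,t}=\langle g_t(\cdot-i),u\rangle,\qquad\phi_i=\langle\psi(\cdot-i),u\rangle.$$

**Proposition B.1.** Consider any instance at level $\lambda\ge K$.

(i) Flagged atoms at one site belong to one tile and have correlations of one sign. Flagged atoms at adjacent sites have the same sign, and their tiles match along the shared side.

(ii) Call a site *full* if both atoms of a tile are flagged there. Among any $\ell$ consecutive full sites in a row, at least $\ell(\lambda-K)/2-4$ have label one.

**Proof:** Form $a$ and $b$ from a minimizer. Let $\bar a=\max|a_{i,t}|$ and $\bar b=\max|b_i|$.

We first show that $\bar b\le|\mathcal T|\bar a$. If $\bar b>0$, we may assume that $b_i=\bar b$, after changing the sign of $y$ if necessary. Then
$$\phi_i=\langle\psi(\cdot-i),y\rangle-\sum_{i'\text{ adjacent to }i}(b_i-b_{i'})\le4.$$
If $\gamma^*_{i,t,+}>0>\gamma^*_{i,t,-}$, then (2.1) would give $\phi_i\ge\lambda>4$. For every other pair of signs, $b_{i,t}\le|a_{i,t}|$. Summing over $t$ proves the claim. It follows that $|D\gamma^*|\le24|\mathcal T|\bar a$ on all non-private entries.

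If $\bar a>0$, we may likewise assume that $a_{i,t}=\bar a$. One of the two states of this tile is then positive, so its correlation is at least $K$. Bounding its private and non-private parts separately gives
$$K\le(P+7-P^2\bar a)+W(1+24|\mathcal T|\bar a).$$
Since $K=P+W-3$ and $P^2\ge264W|\mathcal T|$, we get $24|\mathcal T|\bar a\le1/W$. Hence
$$|u|\le1+1/W\quad\text{on all non-private entries.}\tag{B.1}$$
In particular, $|\phi_i|\le5<K$.

Now take a flagged atom of tile $t$ at site $i$, and let $s$ be the sign of its correlation. Then $s=\mathrm{sign}(\xi_{i,t})$. Non-zero states are flagged and have the signs of their correlations, so $s\,a_{i,t}\ge0$. The private entries therefore contribute at most $\|\rho_t\|_1=P+5+2\omega(t)$ to $s$ times the correlation.

Suppose that $u$ did not strictly have the sign of $s\,g_t(\cdot-i)$ on some color entry of this atom. By (B.1), the absolute correlation would be at most
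$$P+7+(W-12)(1+1/W)<K,$$
a contradiction. Thus $u$ has the sign of the signed template on all of these entries. The equation $s\chi(x)=s'\chi(x')$ forces $s=s'$ and $x=x'$. This proves (i).

On a color entry of a flagged atom, every non-zero state contributes to $D\gamma^*$ with the sign of $u$. Since $y=u+D\gamma^*$, we have $|u|\le1$ there. Let $u^0$ be the balance channel of $u$. At a full site, averaging the two correlations gives
$$\lambda\le s\,\xi_{i,t}\le K+2\omega(t)+2s\big(u^0(i+e_1)-u^0(i)\big).$$
The sign $s$ is constant along consecutive full sites, so the last term telescopes. By (B.1), its sum is at most eight. This proves (ii). ■

**Proposition B.2.** If $\lambda>\lambda_*$, then $\mu(\lambda)>0$.

**Proof:** Suppose that instances at level $\lambda$ had arbitrarily large squares of full sites. By Proposition B.1 and compactness, there would be a tiling of the plane in which every horizontal block of length $\ell$ has at least $\ell(\lambda-K)/2-4$ ones. Each such block has at most $\alpha\ell+1$ ones. This is impossible for large $\ell$, since $(\lambda-K)/2>\alpha$. Hence there is an $L$, independent of the instance, such that every $L\times L$ square contains a site that is not full.

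Let $v$ be supported on a flag set, and put $\eta=\|Dv\|_\infty$. Form $a$ and $b$ from $v$. The private channels give $|a_{i,t}|\le\eta$. Each site carries at most one tile. At a site that is not full, at most one state is non-zero, so $|b_i|\le\eta$. The gradient channels show that adjacent values of $b$ differ by at most $\eta$.

It follows that $|b_i|\le(2L-1)\eta$ everywhere, and so $\|v\|_\infty\le L\eta$. Lemma A.1 completes the proof. ■

The next argument adapts the limited-propagation idea behind [9, 10]. We use two patches that look identical near their test sites but have different minimizers.

**Proof of Proposition 4:** Let $0<\lambda<\lambda_*$. Put $\kappa=\lambda/\lambda_*$, $h_0=(1-\kappa)/\|D\|_\infty$, and $\ell=4R+4$. By Lemma 1, there is a tiling $(t_i)$ with $\omega(t_i)=z_{i_1}$. Restrict it to $\Omega=\{1,\dots,\ell\}^2$.

Define a vector $\bar u$ as follows.

- For $i\in\Omega$, it is one on the private channels of $t_i$ at pixel $i$.
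- On the color entries of these tiles, it equals the sign of the template. This is consistent because the colors match.
- On the balance channel, it is the fractional part $\{i_1\alpha\}$ at each pixel $i\in\Omega\cup(\Omega+e_1)$.
- It is zero on all other entries.

Then $\|\bar u\|_\infty\le1$. For $i\in\Omega$, both atoms of $t_i$ have correlation with $\bar u$ equal to
$$K+2z_{i_1}+2\big(\{(i_1+1)\alpha\}-\{i_1\alpha\}\big)=K+2\alpha=\lambda_*.$$
Every other atom sees zero on its private entries. Its absolute correlation is at most $W<\lambda_*$.

Let $\gamma^+$ equal $h_0$ on the atoms $(i,t_i,+)$ in the left half of $\Omega$ and on the atoms $(i,t_i,-)$ in the right half. Let it vanish elsewhere. Define $\gamma^-$ by exchanging the two signs. The patches
$$y^\pm=\kappa\bar u+D\gamma^\pm$$
satisfy $\|y^\pm\|_\infty\le1$ and are supported in $\{1,\dots,\ell+1\}^2$.

Fill the $n\times n$ square with disjoint pairs of patches, each pair containing one translate of $y^+$ and one of $y^-$. Since $\ell+1\le9R$ and $n\ge18R$, there is room for at least
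$$\frac{n^2}{8(\ell+1)^2}\ge\frac{n^2}{648R^2}$$
pairs. Set all thresholds in the square to $\lambda$. The correlation bounds above remain valid for the union of the patches. By (2.1), the corresponding union of translates of $\gamma^\pm$ is a minimizer.

The vectors $\gamma^+$ and $\gamma^-$ have the same $a$. Their values of $b$ are opposite, and constant on each half of $\Omega$. Hence $y^+$ and $y^-$ can differ only in pixel columns $1$, $2R+3$, and $\ell+1$, or in pixel rows $1$ and $\ell+1$.

For each of the $2R+3$ rows $r\in\{R+2,\dots,3R+4\}$, consider the sites
$$i=(R+2,r),\qquad i'=(3R+4,r).$$
Their radius-$R$ windows lie in $\Omega$ and avoid those columns and rows. A rule of radius $R$ therefore outputs the same value of $b_i-b_{i'}$ in both patches of a pair. The minimizer has $b_i-b_{i'}=2h_0$ in one patch and $-2h_0$ in the other.

Let $E$ be the error in $b$. Summed over the two patches, $(E_i-E_{i'})^2$ is at least $8h_0^2$. There are $2R+2$ increments of $E$ between $i$ and $i'$. Each is an entry of $D(\gamma-\gamma^*)$ on the first gradient channel. By (A.1) and the Cauchy–Schwarz inequality, each pair contributes at least
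$$\frac12\,(2R+3)\,\frac{8h_0^2}{2R+2}\ge4h_0^2$$
to the cost gap. The gap per pixel is thus at least $h_0^2/(162R^2)$.

It remains to identify $\lambda_c$. Proposition B.2 gives $\lambda_c\le\lambda_*$. Suppose that $\lambda_c<\lambda<\lambda_*$ for some $\lambda$. By Propositions 1 and 2, the plain run from zero would have a gap per pixel of $O(\varrho^{2m})$, uniformly in $n$. Its $m$th iterate is a rule of radius $2m$, which contradicts the bound just proved. Hence $\lambda_c=\lambda_*$. ■

**Proof of Proposition 5:** Fix a rational dictionary and a rational step size as in Definition 2. For rationals $0<\lambda<\lambda_1$, compute $B$ from Proposition 1 and $h$ from the formula in Proposition 3. For $m\ge1$, consider the following statement.

> For every instance at level $\lambda$ and every start $\gamma$ with $\|\gamma\|_\infty\le B$, we have $\|T^m\gamma-T^m0\|_\infty\le h/4$.

By translation, it suffices to check the states at the origin. These depend only on data in a finite window, and any admissible data in that window extend to an instance. There are finitely many choices of which thresholds in the window are infinite. The statement is therefore a first-order sentence over the real numbers with rational coefficients. It is decidable by Tarski's theorem [22].

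If $\lambda>\lambda_c$, then the statement holds for some $m$, by Proposition 2. Conversely, suppose that it holds. Taking $\gamma=\gamma^*$, which is fixed by $T$, gives $\|T^m0-\gamma^*\|_\infty\le h/4$ for every instance. Proposition 3(ii) then rules out $\lambda_1<\lambda_c$.

Enumerate all triples $(\lambda,\lambda_1,m)$, and output $\lambda_1$ whenever the statement holds. Every output is at least $\lambda_c$, and every rational above $\lambda_c$ is eventually output. The running minimum converges to $\lambda_c$. Hence $\lambda_c$ is upper semicomputable.

For the converse, let $x$ be upper semicomputable. Choose an integer $k$ with $x-k\in(0,1]$, and put $\alpha=(x-k)/2$. Proposition 4 gives an integer dictionary with $\lambda_c=x+K-k$.

Lastly, let $H\subseteq\{1,2,\dots\}$ be the halting set, and put
$$\alpha=\frac12-\sum_{k\in H}4^{-k}.$$
This number lies in $(0,1)$ and is upper semicomputable. It is not computable, since sufficiently accurate approximations to it reveal membership in $H$. The dictionary built from it therefore has an uncomputable, and hence irrational, critical level. Every rational $\lambda>0$ lies strictly on one side of that level, where either Proposition 2 or Proposition 4 applies. The two conclusions are incompatible, as shown at the end of the preceding proof. An algorithm that distinguished them would compute $\lambda_c$ by bisection, which is impossible. ■
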